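# Which Workloads Can Be Balanced in Synchronized Language Model Serving?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In synchronized language model decoding, every worker waits for the one with the largest cache. We characterize how much of this waiting a router can remove when decode lengths may be nongeometric and may depend on prompts. Requests are i.i.d. from finitely many observable classes. Each class has a length law with an exponential moment and three consecutive support points. The law is fixed, the batch size $B$ grows, and the number of workers $G$ satisfies $\log G=o(B)$. Arrivals are either overloaded, with at least two prompt sizes, or steady and below capacity.

The answer depends on the points of the closed unit disk at which certain generating functions, one per class, coincide. With no such point, the optimal long-run imbalance per worker is $O(1)$. With points only on the boundary, of largest order $r$, it is $B^{(r-1)/(2r-1)}$ up to a factor $O(\log(GB))$. With an interior point, its order lies between $\sqrt B$ and $\sqrt{B\log G}$, and a point in $(0,1)$ forces the latter. The upper bounds use first come, first served admission and knowledge of the law, but no completion forecasts. The lower bounds allow request selection and reveal each decode length upon admission. We also give two geometric classes for which exact minimization of current imbalance leaves imbalance of order $B$ per worker.

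## 1 Introduction

A large language model (LLM) serving platform generates responses on many workers at once. Each worker holds a batch of requests and reads their key-value caches in every decode iteration. A cache grows by one token per iteration and is released at an unknown completion time. When the workers share model components, they synchronize in each iteration, so differences in cached tokens become idle time. Chen et al. (2026) report a production measurement in which this waiting takes about 40% of execution time.

Chen et al. model the loss as aggregate imbalance. They study the policy $\mathrm{IO}_0$, which selects and places waiting requests to minimize the current imbalance. With $G$ workers of capacity $B$, it improves on count-based routing by a factor of order at least $\sqrt{B\log G}$. Their theorem assumes geometric decode lengths that are independent of prompts, together with an overloaded queue from which the router may choose. They leave correlation and heterogeneous completion hazards open, and their theorem does not cover stable queues.

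Correlation changes what a routing decision does. Suppose that summarization requests have long prompts and short answers, while reasoning requests have short prompts and long answers. Giving a short prompt to a heavily loaded worker then helps now and hurts later. A later correction has the same defect. The basic question is whether any policy can keep these corrections under control.

We answer this question for a fixed request law and growing batches, with $\log G=o(B)$. We assume finitely many observable classes whose length laws have exponential moments and three consecutive support points. Our contributions are as follows.

- **A criterion for balance.** We attach a generating function to each class and call a point *neutral* when all these functions agree there. Neutral points determine the growth exponent of the optimal imbalance. For fixed $G$, imbalance $o(\sqrt B)$ is achievable exactly when the open unit disk contains no neutral point.
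- **Balance by routing alone.** The upper bounds use first come, first served (FCFS) admission and a known request law. They hold under any overload, given two prompt sizes, and under steady arrivals below capacity. When nonconstant prompts are independent of lengths, the imbalance per worker is bounded.
- **Lower bounds for all policies.** The lower bounds cover every policy that admits maximally and never migrates requests, even if it knows the lengths of all ongoing requests. On an open set of two-class geometric workloads in overload, no such policy beats count-based routing by more than a constant factor.
- **A reversal for exact optimization.** On one of these workloads, $\mathrm{IO}_0$ is worse than count-based routing by a factor of order $\sqrt{B/\log G}$.

### 1.1 Related Works

The closest work is Chen et al. (2026), whose service model and objective we use. Bu et al. (2026) implement approximations of their policy and measure the benefit of completion forecasts. Song et al. (2026) allow dependent prompts and lengths. They compute a barrier cost of order $\sqrt B$ when slots are refilled independently, without optimizing the routing.

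Ao et al. (2026) use roots of survival polynomials to study the stability of greedy admission in a deterministic model of one memory-constrained worker. Our transforms are related to those polynomials. Here they govern the best performance of all policies in a stochastic system with many workers. Stolyar and Yudovina (2013) show that a natural balancing rule can be unstable in flexible server pools. Spencer et al. (2014) show that future information can change the order of queueing delay.

The guiding idea comes from linear control, where nonminimum-phase zeros limit disturbance rejection and make exact cancellation unstable (Åström 1970, Kwakernaak and Sivan 1972). Our work is to find an exact linear representation of the slot-constrained system, to respect its integer and capacity constraints, and to treat the maximum over workers.

Section 2 gives the model, Section 3 constructs the policy, and Section 4 states the results. Their proofs are in the Supplementary Materials.

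## 2 Service Process and Request Model

### 2.1 State, timing, and imbalance

There are $G\ge2$ workers with $B$ slots each, and $n=GB$. The system starts empty and runs in iterations $k=1,2,\ldots$. A deterministic schedule releases $A(k)$ requests by iteration $k$ into a common queue. Each iteration begins by admitting as many waiting requests as there is room for. An admitted request keeps its slot until completion.

A request with prompt size $s$ and decode length $O\ge1$, admitted at iteration $x$, has workload $s+t$ at iteration $x+t$ for $0\le t<O$. Let $L_g(k)$ be the total workload on worker $g$ after admission. The imbalance is
$$I(k)=\mathcal I(L(k)),\qquad \mathcal I(y)=G\max_g y_g-\sum_g y_g .$$
For a process $X$, write $\overline{\rm av}\,X$ and $\underline{\rm av}\,X$ for the upper and lower limits of $K^{-1}\sum_{k\le K}\mathbb E X(k)$ as $K\to\infty$.

### 2.2 Request classes and arrivals

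Request $i$ has a class $J_i\in\{1,\ldots,d\}$, observed on release, and a hidden length $O_i$. The pairs $(J_i,O_i)$ are i.i.d. Class $j$ has probability $p_j>0$ and integer prompt size $s_j\ge1$. Classes may share a prompt size, so a class can also record a length prediction made before admission. Put $m=\mathbb E O$.

**Assumption 1.** In each class, $O$ has a finite exponential moment, and its support contains three consecutive integers.

We consider two arrival regimes.

- **(O) Overload.** $\liminf_k A(k)/k>n/m$, and the prompt sizes are not all equal.
- **(S) Steady arrivals below capacity.** $A(k)-A(k-1)=(\lambda+o(1))n$ as $B\to\infty$, uniformly in $k$, where $0<\lambda<1/m$.

For independent geometric lengths, (O) is weaker than the supply condition of Chen et al.

It is convenient to fill each unused slot with an *idle request* of class $0$, which has prompt size $s_0=0$ and length one. Set $\mathcal J=\{1,\ldots,d\}$ under (O) and $\mathcal J=\{0,\ldots,d\}$ under (S). These are the classes that remain available in the long run.

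### 2.3 Admissible policies and baselines

An *admissible* policy may choose which requests enter and where they go. At iteration $k$ it may use the whole schedule, all class labels, independent randomness, and the exact lengths of all requests admitted before $k$. This allows perfect forecasts of ongoing requests over any horizon.

A *class-blind* policy admits in FCFS order. It chooses destinations using only the schedule, past admissions and completions, and independent randomness. Examples are request-count join-shortest-queue (JSQ), round robin, random routing, and power of two choices.

## 3 Workload Transforms for Routing

### 3.1 Neutral points

Let $\mathcal A$ be the ring of real power series with radius of convergence greater than one. An element with no zero in the closed unit disk is invertible in $\mathcal A$. Write $f[t]$ for a coefficient and $\|f\|_q$ for the $\ell^q$ norm of the coefficients. For a process $X$, put $(f*X)(k)=\sum_{t\ge0}f[t]X(k-t)$. All processes vanish for $k\le0$.

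Define
$$T_j(z)=\sum_{t\ge0}\mathbb P(O>t\mid j)z^t,\qquad W_j(z)=\sum_{t\ge0}(s_j+t)\mathbb P(O>t\mid j)z^t,\qquad w_j=\frac{W_j}{T_j}.$$
We have $(1-z)T_j(z)=1-\mathbb E[z^O\mid j]$ and $T_j(1)>0$. By Assumption 1, neither $T_j$ nor any mixture of the $T_j$ vanishes in the closed disk. Hence $w_j\in\mathcal A$. For $0<z<1$, $w_j(z)$ is the discounted average workload of a slot that serves only class $j$. Note that $w_0=0$.

**Definition 1.** A point $\zeta$ with $|\zeta|\le1$ is *neutral* if $w_j(\zeta)$ is the same for all $j\in\mathcal J$. Its *order* $r(\zeta)$ is the least order of vanishing at $\zeta$ among the differences $w_j-w_l$, $j,l\in\mathcal J$. The set of neutral points is $\mathcal Z$.

Since $w_j(0)=s_j$, the origin is not neutral and $\mathcal Z$ is finite. Thus prompt diversity is the requirement that one particular point not be neutral. Define the real polynomial
$$P(z)=\prod_{\zeta\in\mathcal Z}(1-z/\zeta)^{r(\zeta)} .$$

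### 3.2 An exact decomposition of the load

Define reference admission rates per slot. Under (O), set $\nu_0=0$ and $\nu_j=p_j/m$ for $j\ge1$. Under (S), set $\nu_0=1-\lambda m$ and $\nu_j=\lambda p_j$. Let $\beta_j=\nu_j/\sum_l\nu_l$ and
$$T=\sum_j\beta_jT_j,\qquad w=\frac{\sum_j\beta_jW_j}{T},\qquad D_j=W_j-wT_j .$$
Then $\sum_j\beta_jD_j=0$. For request $i$, of class $j$, put
$$T^{(i)}=\sum_{t<O_i}z^t,\qquad W^{(i)}=\sum_{t<O_i}(s_j+t)z^t,\qquad \eta_i=W^{(i)}-wT^{(i)}-D_j .$$
The series $\eta_i$ has mean zero given the class, and it vanishes for idle requests.

Let $x_i$ be the admission time of request $i$. Let $a_{g,j}(k)$ count class-$j$ admissions to worker $g$, so that $c_g=\sum_{j=0}^d a_{g,j}$ counts its free slots. A bar denotes an average over workers.

**Proposition 1 (Load decomposition).** Under every policy,
$$L_g=B\,w*\mathbf 1+\sum_{j=0}^dD_j*a_{g,j}+N_g,\qquad N_g(k)=\sum_{i\text{ on }g,\ x_i\le k}\eta_i[k-x_i]. \tag{1}$$
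Moreover, $N_g(k)$ can be computed from the observed history before the admissions at iteration $k$.

*Proof.* Each slot always holds one real or idle request. Summing over the requests on $g$ gives $\sum_i z^{x_i}T^{(i)}=Bz/(1-z)$. The generating function of $L_g$ is $\sum_i z^{x_i}W^{(i)}$. Substituting $W^{(i)}=wT^{(i)}+D_{J_i}+\eta_i$ proves (1). Finally, $\eta_i[0]=0$, and $\eta_i[t]$ depends only on the class and on whether the request is in service at ages up to $t$. ∎

The first term in (1) is common to all workers. The router controls the second term and would like it to cancel the third.

**Proposition 2 (Available corrections).**

(a) There are $\Phi_j\in\mathcal A$, zero for $j\notin\mathcal J$, such that $\sum_jD_j\Phi_j=P$ and $\sum_j\Phi_j=0$.

(b) If $\mathcal Z\cap(0,1]=\varnothing$, then $P$ divides a polynomial $P^+$ with nonnegative coefficients and $P^+(0)=1$.

*Proof.* (a) We have $D_j=T_j\sum_l\beta_lT_l(w_j-w_l)/T$ and $w_j-w_l=D_j/T_j-D_l/T_l$. Hence the common zeros of $(D_j)_{j\in\mathcal J}$ in the closed disk are the neutral points, with their orders. Each nonzero $D_j$ is a unit of $\mathcal A$ times a real polynomial whose roots lie in that disk. Euclid's algorithm for these polynomials gives the first identity. Replacing $\Phi_j$ by $\Phi_j-\beta_j\sum_l\Phi_l$ preserves it and gives the second.

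(b) This fact goes back to Poincaré (1883). Each root $\zeta$ lies off the positive axis, so $\operatorname{Re}\zeta^{-e}\le0$ for some integer $e\ge1$. Multiply the factors $1-2\operatorname{Re}(\zeta^{-e})z^e+|\zeta|^{-2e}z^{2e}$ over all roots, with multiplicity. ∎

### 3.3 The fluctuation-cancelling policy

The policy computes a correction signal for each worker:
$$v_g=\begin{cases}
-N_g, & \mathcal Z=\varnothing,\\
-(1/P_\delta)*N_g, & \varnothing\ne\mathcal Z\subset\{|z|=1\},\\
-(P^+/P)*(N_g)_+, & \mathcal Z\text{ meets }\{|z|<1\}\text{ and misses }(0,1],\\
0, & \text{otherwise.}
\end{cases} \tag{2}$$
In the second case, with $r=\max_\zeta r(\zeta)$,
$$P_\delta(z)=\prod_{\zeta\in\mathcal Z}(1+\delta-z/\zeta)^{r(\zeta)},\qquad \delta^{2r-1}=\frac{C_0\log(GB)}{B}.$$
The large constant $C_0$ and a small constant $\varepsilon>0$ are fixed in the proof.

**Algorithm 1 (Policy FC at iteration $k$).**

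1. Take as many of the earliest waiting requests as fit, and pad the batch with idle requests. This fixes each $\bar a_j(k)$.
2. For all $g$ and $0\le j\le d$, compute
$$u_{g,j}=\Phi_j*(v_g-\bar v),\qquad y_{g,j}=\bar a_j+\beta_j(c_g-\bar c)+u_{g,j}.$$
3. Use the matrix $y(k)$ if it is nonnegative and $u^*(k):=\max_{g,j}|u_{g,j}(k)|\le\varepsilon B$. Otherwise *fall back* to the matrix $c_g\bar a_j/\bar c$, read as zero when $\bar c=0$.
4. Round each entry up or down, preserving row and column sums, and route accordingly.

Both matrices have the integer row sums $c_g$ and the integer column sums $G\bar a_j$. The rounding therefore exists by integrality of network flows.

## 4 Theory for General Workloads

Throughout, $c$ and $C$ denote positive constants that depend only on the request law and on $\lambda$. They may change from line to line. Time limits are taken first, for each fixed system and schedule.

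**Theorem 1.** Fix a request law satisfying Assumption 1, and assume (O) or (S). Along any sequence with $B\to\infty$, $G\ge2$, and $\log G=o(B)$, the following hold for all large $B$. Here $\pi$ is any admissible policy.

(i) If $\mathcal Z$ is empty, then $\overline{\rm av}\,I^{\rm FC}\le CG$.

(ii) If $\mathcal Z$ is nonempty, lies on the unit circle, and has largest order $r$, then
$$\underline{\rm av}\,I^\pi\ge cGB^{\frac{r-1}{2r-1}},\qquad \overline{\rm av}\,I^{\rm FC}\le CGB^{\frac{r-1}{2r-1}}\log(GB).$$

(iii) If $\mathcal Z$ meets the open unit disk, then
$$\underline{\rm av}\,I^\pi\ge cG\sqrt B,\qquad \overline{\rm av}\,I^{\rm FC}\le CG\sqrt{B\log G}.$$
If $\mathcal Z$ meets $(0,1)$, the lower bound improves to $cG\sqrt{B\log G}$. If $\mathcal Z$ misses $(0,1]$, the upper bound improves to $CG\sqrt B$.

(iv) Under (O), both long-run averages of $I$ are $\Theta(G\sqrt{B\log G})$ for every class-blind policy. Under (S), the expected long-run fraction of iterations in which FC leaves any request waiting is at most $Ce^{-cB}$.

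All FCFS policies admit the same requests at the same iterations, so they carry the same total workload. A saving in imbalance among them is therefore a saving in the largest load, which sets the duration of an iteration. In case (i), the largest load exceeds a perfectly even split by only $O(1)$ tokens on average.

The next result concerns $\mathrm{IO}_0$, which minimizes $I(k)$ over all feasible selections and placements.

**Theorem 2.** Consider two equally likely classes with geometric lengths. Class 1 has prompt size 1 and completion probability $1/4$. Class 2 has prompt size 2 and completion probability $49/50$. Let $A(k)=3nk$. In the scaling of Theorem 1, for all large $B$ and every tie rule based on the observed history,
$$\underline{\rm av}\,I^{\mathrm{IO}_0}\ge cGB .$$

The expected total workload is $O(GB)$, so exact optimization leaves an imbalance comparable to the entire workload. On the same input, JSQ has imbalance $\Theta(G\sqrt{B\log G})$.

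### 4.1 Consequences for specific workloads

**Independent prompts and lengths.** Suppose that all classes have the same length law and that two prompt sizes occur. Then $w_j-w_l=s_j-s_l$ for $j,l\ge1$, so case (i) applies in both regimes. In overload, the $\sqrt{B\log G}$ improvement of Chen et al. is thus attainable for every length law in Assumption 1, without request selection.

**Two geometric classes.** Let $s_1<s_2$, and let the mean lengths be $m_j=1/(1-q_j)$ with $0<q_j<1$. Under (O), the optimal imbalance is
$$O(G)\ \text{ if } s_1+m_1<s_2+m_2,\qquad \Theta\bigl(G\sqrt{B\log G}\bigr)\ \text{ if } s_1+m_1>s_2+m_2 .$$
To see this, note that $w_j=s_j-1+(1-q_jz)^{-1}$. The equation $w_1=w_2$ reduces to a quadratic whose roots have product $1/(q_1q_2)>1$. At most one root lies in the closed disk, and it must be real and simple. None lies in $[-1,0]$, where both fractions belong to $(1/2,1]$. The signs of $w_2-w_1$ at $0$ and $1$ decide the rest.

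Under (S), we have $\operatorname{Re}w_j>0=w_0$ on the disk. Any fixed fraction of spare capacity therefore restores the bound $O(G)$ for these classes.

**One class below capacity.** Take prompt size 1 under (S). If $O$ is uniform on $\{2,3,4\}$, then $W_1=1+2z+2z^2+\frac43z^3$. The product of its roots has modulus $3/4$ and no root is positive, so the optimum is $\Theta(G\sqrt B)$. If instead $O=2,3,4,5$ with probabilities $0.5,0.25,0.15,0.1$, then $W_1=(1+z)^2(1+z^2/2)$. The optimum is now $GB^{1/3}$, up to the logarithm in (ii).

**A third class.** If $|\mathcal J|\ge3$, an arbitrarily small change of the law gives case (i). Choose two classes with different prompt sizes, including class 0 under (S). Their functions $w_j$ agree at finitely many points, all nonzero. At such a point $\zeta$, with common value $\omega$, the quantity $\sum_{t<O}(s_l+t-\omega)\zeta^t$ for a third class $l$ cannot vanish for both $O=1$ and $O=2$. Mixing small generic masses at these two lengths into class $l$ makes its mean nonzero at every such point.

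### 4.2 Proof mechanism and technical steps

For the upper bound, FC replaces the fluctuation $N_g$ by $N_g+P*v_g$. Its corrections depend only on centered completion noise, whose concentration holds under every policy. A fallback therefore cannot make later corrections grow.

For the lower bound, we weight future loads by powers of a neutral point. The controlled terms in (1) then vanish, while the noise remains. For a boundary point we use a finite smooth window, and its length determines the exponent. For a point in $(0,1)$ the weights are positive, which allows a convex comparison that retains the factor $\sqrt{\log G}$.

## 5 Conclusion

In the scaling studied here, the request law and the arrival regime determine how much barrier waiting routing can remove. Without neutral points, FCFS admission suffices for bounded imbalance per worker. With a neutral point inside the disk, neither selection nor perfect forecasts of ongoing requests remove the square-root loss.

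The constants are not uniform in the request law, and the results do not cover decode lengths that grow with $B$. Case (ii) leaves a logarithmic gap. Case (iii) leaves a factor $\sqrt{\log G}$ when $1$ is neutral and no point of $(0,1)$ is. Learning the request law online also remains open.

# Supplementary Materials

## EC.1 Proof of Theorem 1

The function $\mathcal I$ is convex, positively homogeneous, symmetric, and unchanged by a common shift. It satisfies
$$\mathcal I(y)\le2G\max_g|y_g|,\qquad \sum_{g<g'}|y_g-y_{g'}|\le(G-1)\mathcal I(y).$$
Also $\sup_k\mathbb E L_g(k)\le CB$, so fixed time shifts do not affect the long-run averages of $I$.

Call a sequence of events *rare* if the upper average of their probabilities is at most $Ce^{-cB}$. The constants may depend on fixed tolerances. Rarity is preserved by fixed shifts and finite unions. Since $\log G=o(B)$, it is also preserved by unions over workers.

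### EC.1.1 Concentration and supply

Let $\mathcal F_k$ contain all class labels, the policy's randomness, and the lengths of requests admitted before $k$. The decisions at $k$ are $\mathcal F_k$-measurable. After these decisions, reveal the new lengths one at a time. Given everything revealed earlier, each has the law of its class.

A *centered mark* is a sequence $\xi_i$, given by a fixed function of $(J_i,O_i)$, that has mean zero given $J_i$ and satisfies $\|\xi_i\|_\infty\le CO_i$ and $\|\xi_i\|_1\le CO_i^2$. Both $\eta_i$ and $T^{(i)}-T_{J_i}$ are centered marks.

**Lemma EC.1 (Filtered noise).** Let $\Xi(k)=\sum_i\xi_i[k-x_i]$, summed over real requests admitted by time $k$ to a fixed set of $b$ slots. Under every admissible policy, for real $f\in\ell^1$,
$$\mathbb E e^{\theta(f*\Xi)(k)}\le\exp(C\theta^2b\|f\|_2^2),\qquad |\theta|\le c/\|f\|_1 . \tag{EC.1}$$
Unconditional mean zero suffices for a class-blind policy. It also suffices for any FCFS policy when the sum is over all $n$ slots.

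*Proof.* Request $i$ contributes $X_i=(f\xi_i)[k-x_i]$. For a suitable $c$ we have $|\theta X_i|\le\theta_0O_i$, where $\mathbb E[O^4e^{\theta_0O}]<\infty$. By $e^x\le1+x+x^2e^{|x|}$, the conditional expectation of $e^{\theta X_i}$ is at most $\exp(\theta^2\sigma_{k-x_i})$, where
$$\sigma_t=\sum_j\mathbb E\bigl[(f\xi)[t]^2e^{\theta_0O}\mid j\bigr].$$
Young's inequality gives $\sum_t\sigma_t\le C\|f\|_2^2$. At most $b$ requests enter per iteration, so successive conditioning proves (EC.1).

In the last two cases, the choice of requests entering the sum at each iteration depends only on earlier lengths and independent randomness. We may therefore reveal each class together with its length, and the same argument applies. ∎

For fixed $f$, a deviation of $f*\Xi$ by a fixed multiple of $b$ thus has probability at most $2e^{-cb}$. Optimizing $\theta$ also gives
$$\mathbb E|N_g(k)|\le C\sqrt B,\qquad \mathbb E\max_g|(f*N_g)(k)|\le C\bigl(\|f\|_2\sqrt{B\log G}+\|f\|_1\log G\bigr). \tag{EC.2}$$

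Let $U(k)$ count the real requests admitted at $k$. Let $X(k)$ and $Q(k)$ count the real requests in service and waiting after admission.

**Lemma EC.2 (Supply).**

(a) Every admissible policy has $\underline{\rm av}\,U\ge cn$. Under (O), almost surely $X(k)=n$ for all large $k$.

(b) Under FCFS, the events $\{\max_j|\bar a_j(k)-\nu_jB|>\varepsilon B\}$ are rare for every fixed $\varepsilon>0$. Under FCFS and (S), the events $\{Q(k)>0\}$ are rare.

*Proof.* (a) If a slot is idle at $k$, every released request has been admitted. Hence
$$\sum_{i\le A(k)}O_i\le nk+n\max_{i\le A(k)}O_i .$$
Almost surely the left side is $(m+o(1))A(k)$ and the maximum is $o(A(k))$. Under (O), the inequality therefore fails for all large $k$. Under (S), we have $X(k)\ge\min\{n,A(k)-A(k-1)\}\ge cn$. In both regimes, the bound on $U$ follows by averaging
$$\mathbb E X(k)\le\sum_t\max_jT_j[t]\,\mathbb E U(k-t).$$

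(b) Put $T_\circ=\sum_{j\ge1}p_jT_j$. Then $X=T_\circ*U+\Xi$, where $\Xi$ has marks $T^{(i)}-T_\circ$ and satisfies (EC.1) with $b=n$.

Under (O), write $U=(1/T_\circ)*(X-\Xi)$. By (a), $(1/T_\circ)*X$ tends to $n/m$ almost surely. So deviations of $U$ from $n/m$ by any fixed multiple of $n$ are rare.

Under (S), let $\varphi=1-(1-z)T_\circ$ be the generating function of $O$, and let $\Delta A(k)=A(k)-A(k-1)$. Since $U(k)=\Delta A(k)+Q(k-1)-Q(k)$,
$$X+Q=T_\circ*\Delta A+\varphi*Q+\Xi .$$
For some fixed $\sigma>0$ and all large $B$, the first term on the right is at most $(1-2\sigma)n$. Since $Q>0$ implies $X=n$,
$$Q\le\varphi*Q-\min\{\varphi*Q,\sigma n\}+(\Xi-\sigma n)_+ .$$
Sum over $k\le K$, using $\sum_{k\le K}(\varphi*Q)(k)\le\sum_{k\le K}Q(k)$. This gives
$$\overline{\rm av}\,\min\{\varphi*Q,\sigma n\}\le Ce^{-cn}.$$
Fix $t$ with $\varphi[t]>0$. Then $(\varphi*Q)(k+t)\ge\varphi[t]\mathbf 1\{Q(k)>0\}$, so $\{Q>0\}$ is rare. Consequently $U=\Delta A$ outside a rare event. Truncating $T_\circ$ and using $U\le n$ shows that deviations of $X$ from $\lambda mn$ by any fixed multiple of $n$ are rare.

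In both regimes $G\bar a_0=n-X$. Given $U(k)$, the real class counts are multinomial. Hoeffding's inequality completes the proof. ∎

### EC.1.2 Feasibility and the upper bounds

**Lemma EC.3 (Fallback).** For a sufficiently small fixed $\varepsilon$, it is rare that FC falls back while $u^*(k)\le\varepsilon B$.

*Proof.* Put $b_{g,j}=a_{g,j}-\beta_jc_g$, so $|b_{g,j}|\le B$ always. Before rounding, this quantity equals $\bar a_j-\beta_j\bar c+u_{g,j}$ when $y$ is used. It equals $(c_g/\bar c)(\bar a_j-\beta_j\bar c)$ after a fallback. Outside the rare event in Lemma EC.2(b), both cases give $|b_{g,j}|\le C_1\varepsilon B+1$, with $C_1$ independent of small $\varepsilon$.

Let $N'_g$ be the sum of the marks $T^{(i)}-T_{J_i}$ on worker $g$. Counting slots gives
$$B\mathbf 1=T*c_g+\sum_jT_j*b_{g,j}+N'_g .$$
Divide by $T$ and subtract the average over workers:
$$c_g-\bar c=-\sum_j(T_j/T)*(b_{g,j}-\bar b_j)-(1/T)*(N'_g-\bar N').$$
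Truncate each $T_j/T$ at a fixed lag beyond which its $\ell^1$ norm is at most $\varepsilon$. The bounds on $b_{g,j}$ and Lemma EC.1 give $\max_g|c_g-\bar c|\le C_2\varepsilon B$ outside a rare event, with $C_2$ independent of $\varepsilon$.

If also $u^*\le\varepsilon B$, then $y_{g,j}\ge(\nu_j-(C_2+2)\varepsilon)B$. This is positive for every $j\in\mathcal J$ when $\varepsilon$ is small. Under (O), the remaining entry is $y_{g,0}=\bar a_0\ge0$. ∎

**Lemma EC.4 (Realizing the correction).** For a sufficiently large $C_0$,
$$\overline{\rm av}\,I^{\rm FC}\le\overline{\rm av}\,\mathcal I(N+P*v)+CG .$$

*Proof.* Put $\chi=\delta^{2r-1}$ in the second case of (2), and $\chi=1$ otherwise. We claim that
$$\mathbb E e^{\theta|(\Phi_j*v_g)(k)|}\le2e^{C\theta^2B/\chi},\qquad 0\le\theta\le c\chi . \tag{EC.3}$$
In the first case this is Lemma EC.1, and in the fourth it is trivial. In the third, bound $|\Phi_j*v_g|$ by a fixed summable combination of past values of $|N_g|$ and apply Jensen's inequality.

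In the second case, partial fractions give $|(1/P)[t]|\le C(1+t)^{r-1}$. Since $P_\delta(z)=(1+\delta)^{\deg P}P(z/(1+\delta))$,
$$\|1/P_\delta\|_1\le C\delta^{-r}\le C/\chi,\qquad \|1/P_\delta\|_2^2\le C\delta^{1-2r}=C/\chi .$$
Lemma EC.1 with $f=\Phi_j/P_\delta$ proves the claim.

Take $\theta$ to be a small multiple of $\chi$ in (EC.3). A union bound gives $\mathbb P(u^*>x)\le CGe^{-c\chi x}$ for $x\ge\varepsilon B$. Thus, for large $C_0$ and uniformly in $k$,
$$\mathbb E[u^*;\,u^*>\varepsilon B]\le CG(B+1/\chi)e^{-c\chi B}=o(1).$$
The error $e_{g,j}=a_{g,j}-y_{g,j}$ has absolute value at most $1$ without a fallback and at most $2B+u^*$ always. By Lemma EC.3, $\overline{\rm av}\max_{g,j}|e_{g,j}|\le1+o(1)$.

Now substitute $a=y+e$ into (1), using $\sum_j\beta_jD_j=0$ and $\sum_jD_j\Phi_j=P$. Up to a term common to all workers,
$$L_g=N_g+P*v_g+\sum_jD_j*e_{g,j}.$$
The lemma follows because $\mathcal I$ is subadditive and each $D_j$ is summable. ∎

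*Proof of the upper bounds in (i)–(iii).* In case (i), $P=1$ and the residual $N_g+P*v_g$ is zero.

In case (ii), the residual is $R*N_g$, where
$$R=1-\prod_{\zeta\in\mathcal Z}\Bigl(1-\frac{\delta}{1+\delta-z/\zeta}\Bigr)^{r(\zeta)} .$$
Each fraction has $\ell^1$ norm one and $\ell^2$ norm at most $\sqrt\delta$. Expanding the product gives $\|R\|_1\le C$ and $\|R\|_2\le C\sqrt\delta$. By (EC.2), the expected residual imbalance is at most
$$CG\bigl(\sqrt{B\delta\log G}+\log G\bigr)\le CGB^{\frac{r-1}{2r-1}}\log(GB).$$

In case (iii) with $v=0$, (EC.2) gives $CG\sqrt{B\log G}$. If $\mathcal Z$ misses $(0,1]$, the residual is $N_g-P^+*(N_g)_+$. It is nonpositive because $P^+$ has nonnegative coefficients and $P^+(0)=1$. Its imbalance is therefore at most the sum of its absolute values, whose expectation is at most $CG\sqrt B$. ∎

### EC.1.3 Lower bounds from neutral points

For every $0<|\zeta|\le1$ and every real class $j$,
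$$\mathbb E\bigl[|\eta_i(\zeta)|^2\mid J_i=j\bigr]>0 . \tag{EC.4}$$
Indeed, increasing the length from $o$ to $o+1$ changes $\eta_i(\zeta)$ by $(s_j+o-w(\zeta))\zeta^o$. This cannot vanish for two consecutive values of $o$, so Assumption 1 gives (EC.4).

For a summable complex sequence $h$ on $\mathbb Z$, put $\langle h,f\rangle_x=\sum_{t\ge0}h(x+t)f[t]$ and $H_g(k)=\sum_th(t)L_g(k+t)$. By (1), up to a common term,
$$H_g(k)=\sum_{j,x}a_{g,j}(x)\langle h,D_j\rangle_{x-k}+\sum_{i\text{ on }g}\langle h,\eta_i\rangle_{x_i-k}. \tag{EC.5}$$
Under (O), the terms with $j=0$ tend to zero in $L^1$ as $k\to\infty$, by Lemma EC.2(a) and dominated convergence. They do not affect long-run averages, and we omit them. We will use
$$\underline{\rm av}\sum_{g<g'}|H_g-H_{g'}|\le(G-1)\|h\|_1\,\underline{\rm av}\,I . \tag{EC.6}$$

**Lemma EC.5 (Unavoidable noise).** Suppose that $\|h\|_2^2\le C\ell$. Suppose also that, at each of $\ell$ offsets $x\ge0$, every real class has $\mathbb E[|\langle h,\eta\rangle_x|^2\mid j]\ge c$. Let $M_g(k)$ be the last sum in (EC.5), either in full or restricted to $x_i\ge k$. Then
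$$\underline{\rm av}\sum_{g<g'}|M_g-M_{g'}|\ge cG^2\sqrt{B\ell}.$$

*Proof.* The summands are martingale differences, so
$$\mathbb E|M_g-M_{g'}|^2=\mathbb E|M_g|^2+\mathbb E|M_{g'}|^2 .$$
By Lemma EC.2(a), the lower average of this quantity over pairs and time is at least $cB\ell$.

The square function inequality of Burkholder (1973), followed by Minkowski's inequality, gives $\|\sum X_i\|_{L^4}^2\le C\sum\|X_i\|_{L^4}^2$ for martingale differences. Apply it with one term for each slot and iteration. The sequence $\rho[t]=\max_j\mathbb E[\eta[t]^4\mid j]^{1/4}$ decays exponentially. Hence Young's inequality gives
$$\|M_g\|_{L^4}^2\le CB\|h\|_2^2\|\rho\|_1^2\le CB\ell .$$
Finally, Hölder's inequality gives $\mathbb E|Y|\ge(\mathbb E|Y|^2)^{3/2}/\|Y\|_{L^4}^2$. Apply this to $Y=M_g-M_{g'}$ and average, using convexity of $x^{3/2}$. ∎

*Proof of the first lower bound in (iii).* Let $\zeta$ be neutral with $|\zeta|<1$, and take $h(t)=\zeta^t\mathbf 1\{t\ge0\}$. For $x\ge k$ and $j\in\mathcal J$, we have $\langle h,D_j\rangle_{x-k}=\zeta^{x-k}D_j(\zeta)=0$. Thus
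$$H_g=V_g+M_g,\qquad M_g=\sum_{i\text{ on }g,\ x_i\ge k}\zeta^{x_i-k}\eta_i(\zeta), \tag{EC.7}$$
where $V_g$ is $\mathcal F_k$-measurable and $\mathbb E[M_g\mid\mathcal F_k]=0$. Conditional Jensen gives $\mathbb E|V_g-V_{g'}|\le\mathbb E|H_g-H_{g'}|$. Therefore $\mathbb E|M_g-M_{g'}|\le2\mathbb E|H_g-H_{g'}|$. By (EC.4), Lemma EC.5 applies with the single offset $0$. Now use (EC.6). ∎

*Proof of the lower bound in (ii).* Let $\zeta$ be neutral of order $r$, with $|\zeta|=1$. Fix a smooth $\psi:\mathbb R\to[0,1]$ that is supported in $[0,1]$ and equals one on $[1/4,3/4]$. Take $h(t)=\zeta^t\psi(t/\tau)$ with $\tau$ large.

For $j\in\mathcal J$, the series $D_j(\zeta z)$ is $(1-z)^r$ times a summable series. The $r$th differences of $\psi(t/\tau)$ have $\ell^1$ norm at most $C\tau^{1-r}$. Summing by parts $r$ times gives
$$\sum_x|\langle h,D_j\rangle_x|\le C\tau^{1-r}.$$
So the controlled part of (EC.5) is at most $CB\tau^{1-r}$ in absolute value.

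For $\tau/4\le x\le\tau/2$, the $L^2$ distance between $\langle h,\eta\rangle_x$ and $\zeta^x\eta(\zeta)$ is at most $\sum_{t>\tau/4}\rho[t]$ in each class. By (EC.4), Lemma EC.5 applies with $\ell\ge\tau/5$. Hence (EC.6) gives
$$\underline{\rm av}\,I\ge\frac G\tau\bigl(c\sqrt{B\tau}-CB\tau^{1-r}\bigr).$$
Take $\tau=C_3B^{1/(2r-1)}$, with $C_3$ large enough that the second term is at most half the first. The resulting bound $cG\sqrt{B/\tau}$ is the one claimed. ∎

### EC.1.4 Positive neutral points and the baselines

*Proof of the improved lower bound in (iii).* Let $\zeta\in(0,1)$ be neutral, and use (EC.7). Subadditivity gives $\mathcal I(H(k))\le\sum_{t\ge0}\zeta^tI(k+t)$. It therefore suffices to show that $\mathbb E\mathcal I(V+M)\ge cG\sqrt{B\log G}$ for all large $k$.

Choose a constant $\ell$ with $\sum_{t>\ell}\max_jT_j[t]\le1/4$. Let $\mathcal E\in\mathcal F_k$ be the event that, on each worker, at most $B/2$ requests admitted before $k$ are still in service at $k+\ell$. Apply Lemma EC.1 to the centered version of the mark $t\mapsto\mathbf 1\{\ell<t<O\}$. This gives $\mathbb P(\mathcal E)\ge1-Ge^{-cB}\ge1/2$.

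On $\mathcal E$, select $\lfloor B/2\rfloor$ slots on each worker that become free during $[k,k+\ell]$. Designate the first admission to each selected slot in this interval. The slots and times of these admissions are $\mathcal F_k$-measurable. We are under (O), because $w_j(\zeta)>0=w_0(\zeta)$. If a designated request is idle, give it an independent increment distributed as for class 1. By Lemma EC.2(a), this changes $M$ by $o(1)$ in $L^1$ as $k\to\infty$.

There are finitely many classes and offsets. By (EC.4), there is thus a constant $\sigma>0$ such that every designated increment $Y$ is conditionally centered with $\mathbb E Y_+\ge2\sigma$. For a uniform random sign $\epsilon$,
$$\mathbb E(Y-t)_+\ge\mathbb E(\sigma\epsilon-t)_+\qquad\text{for all real }t.$$
For $|t|<\sigma$ the left side is at least $\sigma$, and for other $t$ the inequality follows from Jensen's. So $Y$ dominates $\sigma\epsilon$ in convex order. Every other increment dominates zero.

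Condition on $\mathcal F_k$, and discard the increments after $k+\ell$ by Jensen's inequality. Replace the remaining increments one at a time, from last to first. Use independent copies of $\sigma\epsilon$ for the designated ones and zero for the others. At each step, the increments already replaced are independent of everything revealed so far. Hence $\mathbb E\mathcal I$ cannot increase. On $\mathcal E$ we obtain
$$\mathbb E[\mathcal I(V+M)\mid\mathcal F_k]\ge\mathbb E[\mathcal I(V+\sigma S)\mid\mathcal F_k]\ge\sigma G\,\mathbb E\max_gS_g ,$$
where the $S_g$ are independent sums of $\lfloor B/2\rfloor$ signs. The second inequality follows by averaging over permutations of $V$ and using convexity.

Stirling's formula gives $\mathbb P(S_g\ge x)\ge ce^{-Cx^2/B}$ for $0\le x\le B/8$. Let $x$ be a small multiple of $\sqrt{B\log G}$. Then $\mathbb P(\max_{g\ge2}S_g\ge x)\ge c$. As in the baseline analysis of Chen et al.,
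$$\mathbb E\max_gS_g=\mathbb E\Bigl(\max_{g\ge2}S_g-S_1\Bigr)_+\ge cx\,\mathbb P(S_1\le0)\ge c\sqrt{B\log G}.\qquad∎$$

*Proof of (iv).* The statement under (S) is part of Lemma EC.2(b). Under (O) we have $\beta_j=p_j$, so $\eta_i+D_{J_i}$ has unconditional mean zero. For a class-blind policy, reveal each class together with its length. By (1), $L_g$ is the sum of these marks, a common term, and an idle term that vanishes in $L^1$ as $k\to\infty$. Lemma EC.1 gives the upper bound, as in (EC.2).

For the lower bound, (EC.7) now holds with these marks and $\zeta=1/2$. Their values at $\zeta$ are nondegenerate by (EC.4), so the preceding convex comparison applies. ∎

## EC.2 Proof of Theorem 2

Put $q_1=3/4$ and $q_2=1/50$. Let $\Lambda\in(1.4,1.5)$ be the larger root of $\Lambda^2-2q_1\Lambda+q_1q_2=0$, and set
$$\gamma=q_1/\Lambda\in(1/2,1),\qquad \kappa=q_1-\gamma q_2\in(0,1).$$
The point $1/\Lambda$ is neutral. Let $\mathcal H_k$ be the observed history through the decisions at $k$. Given $\mathcal H_k$, active class-$j$ requests survive independently with probability $q_j$. The system is always full.

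### EC.2.1 An expanding coordinate

Let $Y_{g,j}(k)$ be the total age of the class-$j$ requests on worker $g$. New requests have age zero, so this quantity is determined before admission. Let $X_g(k)$ count class-1 requests after admission, and put $V_g=Y_{g,1}+\gamma Y_{g,2}$. Since $L_g=2B+Y_{g,1}+Y_{g,2}-X_g$,
$$\begin{aligned}\mathbb E[V_g(k+1)\mid\mathcal H_k]&=q_1(Y_{g,1}+X_g)+\gamma q_2(Y_{g,2}+B-X_g)\\&=\Lambda V_g-\kappa L_g+(2\kappa+\gamma q_2)B .\end{aligned} \tag{EC.8}$$
The second line uses $q_1+\kappa=\Lambda$ and $\gamma q_2+\kappa=\Lambda\gamma$. Define
$$b=B/10,\qquad \Gamma_g=\max_{g'}V_{g'}-V_g,\qquad Z_g=\min\{\Gamma_g,b\}.$$

**Lemma EC.6 (Exact optimization enlarges the gaps).** Outside a rare $\mathcal H_k$-measurable event,
$$\Gamma_g(k+1)\ge\Lambda Z_g(k)+\xi_g(k)\qquad\text{for all }g,$$
where $\mathbb E[\xi_g\mid\mathcal H_k]=0$ and $\mathbb E(|\xi_g|-b/5)_+\le Ce^{-cB}$.

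*Proof.* Consider the following three conditions.

- Each class has at least $n$ waiting requests. This holds eventually almost surely, since each class is released at rate $3n/2$ and at most $n$ requests enter per iteration.
- Each worker has at most $0.8B$ class-1 survivors. Failure is rare by Hoeffding's inequality.
- Each worker has $Y_{g,2}\le B/40$. Failure is rare by Lemma EC.1, since $\sum_ttq_2^t<1/40$.

Suppose that all three hold. The feasible loads of worker $g$ form an integer interval $[L_g^{\min},L_g^{\max}]$, and the workers' loads can be chosen independently. The number of class-2 survivors is at most $Y_{g,2}$, so
$$L_g^{\min}\le B+Y_{g,1}+2Y_{g,2}\le V_g+1.1B,\qquad L_g^{\max}\ge V_g+1.2B .$$
Let $L^*=\max_gL_g^{\min}$. Every assignment leaves worker $g$ at least $(L^*-L_g^{\max})_+$ below the largest load. The choice $L_g=\min\{L_g^{\max},L^*\}$ attains all these bounds at once. Every minimizer of $I$ therefore satisfies
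$$\max_{g'}L_{g'}-L_g=(L^*-L_g^{\max})_+\le(\Gamma_g-b)_+ .$$

Let $g^*$ maximize $V_{g'}(k)$. By (EC.8), the conditional mean of $V_{g^*}(k+1)-V_g(k+1)$ is at least
$$\Lambda\Gamma_g-\kappa(\Gamma_g-b)_+\ge\Lambda Z_g .$$
Take $\xi_g$ to be this difference minus its conditional mean.

For each fixed worker, $V_g(k+1)-\mathbb E[V_g(k+1)\mid\mathcal H_k]$ is a sum of centered marks. For class $j$ the mark is $t\mapsto t(\mathbf 1\{O>t\}-q_j\mathbf 1\{O>t-1\})$, multiplied by $1$ or $\gamma$. Lemma EC.1 and a union bound over workers give the tail estimate. ∎

### EC.2.2 Completion of the lower bound

Work outside the rare event of Lemma EC.6. If $Z_g\le b/2$, then $\Lambda Z_g\le3b/4$, and so
$$Z_g(k+1)\ge\Lambda Z_g+\xi_g-(|\xi_g|-b/5)_+ .$$
If $Z_g>b/2$, then $\Lambda Z_g\ge Z_g+b/5$, and so
$$Z_g(k+1)\ge Z_g-(|\xi_g|-b/5)_+ .$$
Take expectations and sum over time. Since $0\le Z_g\le b$, the increments telescope and give
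$$\overline{\rm av}\,\bigl(\Gamma_g\mathbf 1\{\Gamma_g\le b/2\}\bigr)\le Ce^{-cB}. \tag{EC.9}$$

Fix two workers $g\ne g'$. Condition on $\mathcal H_k$ and on the survival outcomes of all requests except one on worker $g$. The remaining outcome changes $V_g(k+1)-V_{g'}(k+1)$ by more than $1/2$, and each of its two values has probability at least $1/50$. Hence $\max\{\Gamma_g,\Gamma_{g'}\}\ge1/4$ at iteration $k+1$ with probability at least $1/50$.

By (EC.9), values of $\Gamma_g$ or $\Gamma_{g'}$ in $[1/4,b/2]$ are rare. Therefore $\underline{\rm av}\,(\Gamma_g+\Gamma_{g'})\ge cB$. Summing over disjoint pairs gives
$$\underline{\rm av}\,\mathcal I(V)=\underline{\rm av}\sum_g\Gamma_g\ge cGB .$$

Finally, (EC.8), Jensen's inequality, and subadditivity yield
$$\mathbb E\mathcal I(V(k+1))\ge\mathbb E\mathcal I\bigl(\Lambda V(k)-\kappa L(k)\bigr)\ge\Lambda\,\mathbb E\mathcal I(V(k))-\kappa\,\mathbb E I(k).$$
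These expectations are bounded in $k$. Averaging over time gives
$$\kappa\,\underline{\rm av}\,I\ge(\Lambda-1)\,\underline{\rm av}\,\mathcal I(V)\ge cGB .\qquad∎$$
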